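# No Finite-Dimensional Family of Densities on Homographies Is Closed under Translation and Convolution

Claude

*Autonomous unpublished manuscript*

## Abstract

The normal distributions on $\mathbb R^k$ form a finite-dimensional family closed under translation and convolution. We prove that a connected Lie group carries a finite-dimensional family of probability densities with these two properties if and only if its commutator subgroup has compact closure. Among connected matrix groups, only the products of a compact group and a vector group qualify. Thus no such family exists for the homographies, affine maps, similarities or rigid motions of the plane. No moments or smoothness are assumed. For homographies, under a Lipschitz condition on the noise, the number of continuous parameters needed to describe a product of $n$ noisy factors exactly grows linearly in $n$.

## 1. Introduction and Outline

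A video of a planar scene gives a homography $g_j$ between each frame and the next, known up to a random error $x_j$. The first and last frames are then related by

$$g_1x_1\,g_2x_2\cdots g_nx_n. \tag{1}$$

To use this product as a prior we need its distribution, and we would like to store it in a number of parameters that does not grow with $n$. For translations with normal errors, a mean and a covariance suffice. We ask on which groups anything of this kind is possible.

Statistics on compact groups, abelian groups and their products were developed in [6]. Begelfor and Werman [4] pointed out that the homography group $SL_3(\mathbb R)$ lies outside this class, and built a "Lie-normal" family on it that is closed under left translation. They also noted that these are not the normal laws of the central limit theorem [7]. Formulas for composing such distributions were developed in robotics [18], [3], [19]. They are approximations, although exact closure is known for certain noise-free dynamics [14]. The closest negative result we know is [12], which rules out finite-dimensional estimation algebras on closed manifolds. There the obstruction depends on the observations. In (1) there are no observations, and on compact groups exact families do exist.

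We show that, among connected matrix groups, the class that [4] set out to leave is exactly the class that has a finite-dimensional family of densities closed under translation and convolution. This is part of a classification of all connected Lie groups (Theorem 1). For homographies and a regular noise density, an exact continuous description of (1) needs at least $\lfloor n/2\rfloor$ parameters (Theorem 2). For similarities and any noise density, a fixed number of continuous parameters cannot guarantee a total variation error below $1/2$ for all $n$ (Theorem 3). Finally, a driftless nondegenerate normal law in the sense of [7], on a connected matrix group, lies in such a family only if its covariance is invariant under conjugation (Theorem 4).

The main idea is to make some of the $g_j$ very large, so that a function of (1) becomes a sum of independent variables. We then show that the logarithms of their characteristic functions are linearly independent. A lower bound on dimension, in the form of Lebesgue's covering theorem, can be carried back from the limit to the group.

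Section 2 states the question precisely and Section 3 collects the tools. Section 4 treats the model groups, and Section 5 derives the theorems. Two lemmas are proved in the Appendix.

## 2. Motivation

Let $G$ be a connected Lie group. If $x$ has distribution $\mu$, we write $g\mu$ for the distribution of $gx$. Call a family $\mathcal F$ of distributions on $G$ *composable* if

$$g\in G,\ \mu,\nu\in\mathcal F\quad\Longrightarrow\quad g\mu\in\mathcal F,\ \ \mu*\nu\in\mathcal F.$$

The first condition is the invariance required in [4]. The second allows independent uncertain transformations to be chained. For $g\in G^n$, let $\mu[g]$ be the distribution of (1) when the $x_j$ are independent with distribution $\mu$. A composable family that contains $\mu$ contains every $\mu[g]$.

We count parameters in two ways. The *dimension* of a family is its covering dimension in the metric $\operatorname{tv}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$. A family parametrized by a $d$-dimensional manifold has dimension at most $d$ if the parametrization is locally Lipschitz, or is continuous and one-to-one [9].

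The second way is modeled on the nonlinear widths of [5]. A *$d$-parameter scheme* for $n$ factors is a continuous map $S:G^n\to\mathbb R^d$, together with an arbitrary map $P$ from $\mathbb R^d$ to distributions. Its *error* is

$$\sup_{g\in G^n}\operatorname{tv}\big(P(S(g)),\mu[g]\big).$$

Any continuous rule for updating a mean, a covariance and finitely many other numbers is such a scheme.

Composability imposes no particular form on a density. On the line, the normal, Cauchy and shifted gamma laws (with a fixed scale) all give composable families. So we cannot assume an exponential family, or even finite moments. Densities are always taken with respect to Haar measure.

## 3. Mathematical background

An *$N$-box* is a product of $N$ compact intervals. A map on a box is *separating* if no two points on opposite faces have the same image. If its values are distributions, its *gap* is the infimum of the distances between the images of such points.

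Let $\mu$ have a density, so that $\mu[g]$ is continuous in $g$ in total variation. The *width* $\operatorname{wid}_n(\mu)$ is the supremum of those $N$ for which there is a continuous map $g$ from an $N$-box to $G^n$ with $s\mapsto\mu[g(s)]$ separating. By compactness, such a map has a positive gap.

**Lemma 1** *Let $g$ be continuous and let $\mu[g(s)]$ be separating on an $N$-box, with gap $\eta$. Then every composable family containing $\mu$ has dimension at least $N$. Every scheme for $n$ factors with $d<N$ parameters has error at least $\eta/2$.*

*Proof.* The image of a continuous separating map from an $N$-box to a metric space has dimension at least $N$. Otherwise it has finite closed covers of arbitrarily small mesh with no point in more than $N$ sets. Pulling back a fine one gives a cover of the box of multiplicity at most $N$ in which no set meets two opposite faces. This contradicts Lebesgue's covering theorem [9], and the first claim follows.

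For the same reason $S\circ g$ cannot be separating. So $S$ takes the same value at two inputs whose distributions are at distance at least $\eta$. ∎

**Lemma 2** *Let $B$ be a box. For $T=1,2,\dots$ let $g_T:B\to G^{n_T}$ be continuous and $\beta_T:G\to\mathbb R^m$ be Borel. Suppose that whenever $s_T\to s$, the image of $\mu[g_T(s_T)]$ under $\beta_T$ converges weakly to a distribution $L(s)$. If $L$ is separating, so is $\mu[g_T]$ for large $T$. The lower limit of the gaps is at least the gap of $L$.*

*Proof.* Choose points $s_T,s_T'$ on opposite faces that realize the gap. Pass to a subsequence along which the gaps tend to their lower limit and the points converge to $s,s'$ on opposite faces. Total variation does not increase under a map and is weakly lower semicontinuous. Hence the lower limit is at least $\operatorname{tv}(L(s),L(s'))>0$. ∎

Most of our limits will be convolutions on $\mathbb R^m$. Let $L_t$, $t\in\mathbb R$, be a weakly continuous curve of distributions on $\mathbb R^m$, with characteristic functions $\hat L_t$. Let $\ell_t$ be the germ at $0$ of $\log\hat L_t$. The *rank* of the curve is the dimension of the real span of these germs. The next lemma is related to results on sums of continua in [2].

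**Lemma 3** *Let $L_t$ have rank greater than $N$, and let $L'$ be any distribution on $\mathbb R^m$. There are an $n$ and a continuous map $s\mapsto(t_1,\dots,t_n)$ on an $N$-box for which $L_{t_1}*\cdots*L_{t_n}*L'$ is separating. If $L_t$ is Lipschitz in total variation, one can take $n=N$.*

*Proof.* Choose $u_1,\dots,u_N$ with the germs $\ell_{u_j}-\ell_0$ independent, and a compact interval $J$ containing $0$ and the $u_j$. On a small ball $U$ about $0$ we have $\hat L'\neq0$, and $|\hat L_t-1|\le1/2$ for all $t\in J$.

Taking real linear combinations of real and imaginary parts of finitely many values of $\ell_t-\ell_0$ on $U$, we get a continuous $f:J\to\mathbb R^N$ with $f(0)=0$ and $f(u_j)=e_j$. The convolution determines $\sum_i\ell_{t_i}$ on $U$, and hence $\sum_i f(t_i)$. It suffices to make this last sum separating.

Let $|f|_\infty\le C$. For an integer $M$ and $s\in[0,M]^N$, use the $NM$ parameters

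$$t_{jk}=u_j\min(1,\max(0,s_j-k+1)),\qquad 1\le j\le N,\ 1\le k\le M.$$

For each $j$, all but at most one of them equal $0$ or $u_j$. Thus $|\sum f(t_{jk})-s|_\infty\le NC+1$, and the sum is separating when $M>2(NC+1)$.

In the Lipschitz case $f$ is the integral of its derivative. So there are interior points $v_1,\dots,v_N$ of $J$ at which the derivatives exist and are independent. Then $\sum f(v_j+s_j)=\text{const}+As+o(|s|)$ with $A$ invertible, which is separating on a small cube about $0$. ∎

Widths and gaps can be bounded from below in a quotient $\pi:G\to G'$. Indeed, $\pi_*\mu$ has a density, $\pi_*(\mu[g])=(\pi_*\mu)[\pi g]$, and a continuous map from a box to $(G')^n$ lifts to $G^n$. The following lemma, proved in the Appendix, lists the quotients we need.

**Lemma 4** *If $[G,G]$ does not have compact closure, then $G$ has a quotient of one of the following types:*

* *(S) a noncompact simple group with trivial center;*
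* *(V) a group with a closed normal subgroup $V\cong\mathbb R^m$ on which conjugation acts nontrivially, by similarities of a Euclidean norm;*
* *(H) a Heisenberg group, that is, $\mathbb R^m\times\mathbb R$ with $(u,z)(u',z')=(u+u',z+z'+\frac12u\cdot\Omega u')$, where $\Omega$ is invertible and antisymmetric.*

We also use two classical theorems.

* *Marcinkiewicz* [11]: if the logarithm of a characteristic function on $\mathbb R$ is a polynomial near $0$, the distribution is normal or a point mass.
* *Kawada–Itô* [13]: if a distribution on a compact metrizable group is not supported on a coset of a proper closed subgroup, its convolution powers converge weakly to Haar measure.

## 4. Constructions

Throughout this Section $\mu$ has a density.

**Simple groups.** Let $G$ be of type (S), with Iwasawa decomposition $\mathfrak g=\mathfrak k+\mathfrak a+\mathfrak n$ and maximal compact subgroup $K$. Let $\rho$ be half the sum of the positive roots, with multiplicities. Fix $H$ in the open positive chamber with $2\rho(H)=1$, and put $a_t=\exp tH$.

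The group acts on $E=\Lambda^{\dim\mathfrak n}\mathfrak g$. In the inner product given by the Cartan involution, $K$ acts orthogonally and $a_t$ is symmetric. For $t>0$, the extreme eigenvalues of $a_t$ are $e^t$ and $e^{-t}$, and both are simple. Let $v$ be a unit vector spanning the top eigenline $\Lambda^{\dim\mathfrak n}\mathfrak n$, and define

$$\Delta(g)=|\langle gv,v\rangle|.$$

For homographies, $\Delta(g)=g_{11}^2(g_{11}g_{22}-g_{12}g_{21})^2$. In general $\Delta^2$ is analytic and not identically zero, so it vanishes only on a null set. Since $e^{-T}a_T$ tends to the orthogonal projection on $v$,

$$e^{-(n-1)T}\Delta(y_1a_Ty_2a_T\cdots a_Ty_n)\longrightarrow\Delta(y_1)\cdots\Delta(y_n)\qquad(T\to\infty), \tag{2}$$

locally uniformly in the $y_i$.

For $k\in K^4$ and independent $x,x'$ with distribution $\mu$, put

$$y(t)=k_1^{-1}x\,k_2\,a_t\,k_3^{-1}x'k_4,$$

and let $L_t$ be the distribution of $-\log\Delta(y(t))$. The main analytic step is the following lemma, proved in the Appendix.

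**Lemma 5** *For every $N$ there is a $k\in K^4$ for which $L_t$ has rank greater than $N$.*

Call $\mu$ *regular* if for every $X\in\mathfrak g$ we have $\operatorname{tv}(e^{tX}\mu,\mu)\le C_X|t|$. This property passes to quotients. It holds for Lipschitz densities with compact support. It also holds for the isotropic densities $\propto e^{-c\,d(I,g)^2}$ of [4], where $d$ is a left-invariant Riemannian distance, because volume and the adjoint action grow at most exponentially in $d$.

**Proposition 1** *In type (S) the widths are unbounded. If $\mu$ is regular, then $\operatorname{wid}_n(\mu)\ge\lfloor n/2\rfloor$.*

*Proof.* Given $N$, take $k$ from Lemma 5 and $t_1(s),\dots,t_n(s)$ from Lemma 3 with $L'=\delta_0$. In (2), let the $y_i$ be independent copies of $y(t_i)$. Apart from its fixed last factor $k_4$, the product has the form (1) with $2n$ factors. By (2), Lemma 2 applies with

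$$\beta_T(y)=(n-1)T-\log\Delta(yk_4),\qquad L(s)=L_{t_1}*\cdots*L_{t_n},$$

where $\beta_T$ is set to $0$ if $\Delta$ vanishes. So $\operatorname{wid}_{2n}(\mu)\ge N$.

If $\mu$ is regular, $L_t$ is Lipschitz and we can take $n=N$. To get $2N+1$ factors, append $a_Tx$ to the product and let $L'$ be the distribution of $-\log\Delta(x)$. ∎

**Rigid motions and similarities.** Let $G$ be of type (V). Write $V$ additively and put $g\cdot v=gvg^{-1}$. Then $|g\cdot v|=e^{\chi(g)}|v|$ for a homomorphism $\chi:G\to\mathbb R$. The bundle $G\to G/V$ has contractible fiber and hence a continuous section. So there is a continuous $\beta:G\to V$ with $\beta(vg)=v+\beta(g)$. For $v_j\in V$,

$$\beta(y_1v_1y_2v_2\cdots y_nv_ny_{n+1})=\sum_{j=1}^n(y_1\cdots y_j)\cdot v_j+\beta(y_1\cdots y_{n+1}). \tag{3}$$

**Proposition 2** *In type (V) with $\chi=0$, the widths are unbounded.*

*Proof.* Let $C$ be the closure of the image of $G$ in $O(V)$, and let $v$ be a unit vector that $C$ does not fix. If $A$ is the support of $\mu$, then $A^{-1}A$ is a neighborhood of the identity and generates $G$. So the Kawada–Itô theorem applies to the image of $\mu$ in $C$.

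In (3), take independent $y_j$ with distribution $\mu^{*T}$, and $v_j=R_Tt_jv$. Choose $R_T$ so large that $\beta(y_1\cdots y_{n+1})/R_T\to0$ in probability. The partial products of independent Haar elements are again independent Haar elements. Hence $\beta_T=\langle\beta,v\rangle/R_T$ converges in distribution to $\sum t_jY_j$. Here the $Y_j$ are independent copies of $Y=\langle Uv,v\rangle$, with $U$ uniform in $C$.

The variable $Y$ is bounded and not constant. By Marcinkiewicz's theorem, infinitely many of its cumulants $\kappa_r$ are nonzero. If $L_t$ is the distribution of $tY$, each function $t\mapsto\kappa_rt^r$ is a linear functional of $\ell_t$. So the rank is infinite, and Lemmas 3 and 2 finish the proof. ∎

**Proposition 3** *In type (V) with $\chi\ne0$, for every $N$ there are continuous maps $g$ from an $N$-box to powers of $G$ for which the gap of $\mu[g]$ is arbitrarily close to $1$.*

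*Proof.* We encode $N$ random bits in the order of magnitude of (3). Fix a small $\epsilon>0$ and put $n=2^N-1$. For $s\in[\epsilon,1-\epsilon]^N$, let $P_s$ be the distribution on $\{0,\dots,n\}$ whose binary digits are independent with means $s_1,\dots,s_N$. Its gap is at least $1-2\epsilon$. Put

$$q_j(s)=P_s\{0,\dots,j-1\}\big/P_s\{0,\dots,j\}\in(0,1),\qquad 1\le j\le n.$$

Suppose $Y_1,\dots,Y_n$ are independent, have no atom at $0$, and satisfy $\Pr(Y_j<0)=q_j(s)$. Then the last index $J$ with $Y_J>0$, taken to be $0$ if there is none, has distribution $P_s$.

Choose a one-parameter subgroup $h_\tau$ with $\chi(h_\tau)=\tau$. We define independent $y_j=h_{\tau_j(s)}y_j'$, where $y_j'$ has distribution $\mu^{*m_j}$, and put $Y_j=\chi(y_j)$. Starting from $c_0=1$, make the following choices for $j=1,\dots,n$ in turn.

1. Choose $m_j$ so that $\chi(y_j')$ lies in any given interval of length $8nc_{j-1}$ with probability less than $\epsilon/n$. This is possible because it is a sum of $m_j$ independent copies of a nonconstant variable.
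2. Choose a continuous $\tau_j(s)$ with $|\Pr(Y_j<0)-q_j(s)|<\epsilon/n$. Since $\chi(y_j')$ has a density, we can interpolate linearly between finitely many of its quantiles.
3. Choose $c_j\ge c_{j-1}$ with $\Pr(|Y_j|>c_j)<\epsilon/n$ for all $s$.

Let $v$ be a unit vector and $W=\sum_j(y_1\cdots y_j)\cdot v$. Outside an event of probability at most $2\epsilon$, we have $4nc_{j-1}<|Y_j|\le c_j$ for all $j$. In that case the $j$-th term of $W$, whose norm is $e^{Y_1+\dots+Y_j}$, has norm at most $1$ if $Y_j<0$. If $Y_j>0$, its norm lies between $e^{3nc_{j-1}}$ and $e^{nc_j}$. Therefore $|W|\le ne^{nc_J}\le e^{2nc_J}$, and when $J\ge1$,

$$|W|\ge e^{3nc_{J-1}}-ne^{nc_{J-1}}>e^{2nc_{J-1}}.$$

So $J$ is the least $j$ with $|W|\le e^{2nc_j}$. Thus a function of $W$ that does not depend on $s$ has distribution within $3\epsilon$ of $P_s$, and the distribution of $W$ has gap at least $1-8\epsilon$.

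Now take $v_j=Tv$ in (3), with $y_{n+1}$ independent and of distribution $\mu$. Apply Lemma 2 with $\beta_T=\beta/T$. ∎

**Heisenberg groups.** Here the commutative limit is not always enough, and we also use iterated commutators, as is usual in the theory of estimation algebras.

**Proposition 4** *In type (H) the widths are unbounded.*

*Proof.* Let $(U,Z)$ have distribution $\mu$. Fix a nonzero $p\in\mathbb R^m$, and let $\mu_t$ be the distribution of $(U,Z+t\,p\cdot U)$. Since $\Omega$ is invertible, $\mu_t$ is the conjugate of $\mu$ by a group element depending continuously on $t$. Hence

$$\Psi(t_1,\dots,t_n)=\mu_{t_1}*\cdots*\mu_{t_n}*\mu$$

has the form $\mu[g]$, with $g$ continuous in the $t_i$.

Replace $t_i$ by $Tt_i$ and apply $\beta_T(u,z)=(p\cdot u,z/T)$. The limit is $L_{t_1}*\cdots*L_{t_n}*L_0$, where $L_t$ is the distribution of $(Y,tY)$ and $Y=p\cdot U$. If this curve has infinite rank, we are done by Lemmas 3 and 2.

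Otherwise we use the argument of the Darmois–Skitovich theorem [11]. The logarithm $\ell$ of the characteristic function of $Y$ satisfies a nontrivial relation $\sum_{j=0}^rc_j\ell(\xi+j\lambda)=0$ for small $\xi,\lambda$. Choose $k$ with $\sum c_jj^k\ne0$, mollify in $\xi$, and differentiate $k$ times at $\lambda=0$. This gives $\ell^{(k)}=0$ near $0$ in the distributional sense, so $Y$ is normal by Marcinkiewicz's theorem.

It remains to treat the case where this happens for every $p$. Then $U$ is normal. A left translation of $\mu$ does not change the widths, so after a translation and a change of coordinates $U$ is standard normal. Fix $p\neq0$ and take $n=N$. We show that the $N$ partial derivatives in the $t_j$, at $t=0$, of the ordinary characteristic function of $\Psi$ are linearly independent. Finitely many of its values then give an immersion at $0$, so $\Psi$ is one-to-one on a small $N$-box.

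For complex measures $\alpha,\alpha'$ on $\mathbb R^m$, let $\alpha*_\lambda\alpha'$ be the image under addition of $e^{i\lambda u\cdot\Omega u'/2}\alpha(du)\alpha'(du')$. The Fourier transform in $z$ turns convolution on $G$ into this associative product. Put

$$\tau_\lambda(du)=\mathbb E[e^{i\lambda Z};U\in du],\qquad\sigma_\lambda(du)=(p\cdot u)\,\tau_\lambda(du).$$

Let $\mathsf L_\lambda$ and $\mathsf R_\lambda$ be left and right multiplication by $\tau_\lambda$. These operators commute. A linear relation among the derivatives reads

$$\sum_{j=1}^Nc_j\,\mathsf L_\lambda^{j-1}\mathsf R_\lambda^{N+1-j}\sigma_\lambda=0\qquad\text{for all }\lambda\ne0.$$

Write $\mathsf L_\lambda=\mathsf R_\lambda+\lambda\mathsf D_\lambda$. Then $\mathsf D_\lambda\alpha$ is the image under addition of $\frac{2i}\lambda\sin(\lambda u\cdot\Omega u'/2)\,\tau_\lambda(du)\alpha(du')$, and the relation becomes

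$$\sum_kc_k'\lambda^k\,\mathsf R_\lambda^{N-k}\mathsf D_\lambda^k\sigma_\lambda=0,\qquad\text{where }\sum_kc_k'x^k=\sum_jc_j(1+x)^{j-1}.$$

Suppose the relation is nontrivial, and let $k$ be the first index with $c'_k\ne0$. Divide by $\lambda^k$ and let $\lambda\to0$. Since $U$ has all moments, dominated convergence gives $\mathsf R_0^{N-k}\mathsf D_0^k\sigma_0=0$. But with $\gamma(\xi)=e^{-|\xi|^2/2}$,

$$\hat\sigma_0=i(\xi\cdot p)\gamma,\qquad\widehat{\mathsf R_0\alpha}=\gamma\hat\alpha,\qquad\widehat{\mathsf D_0\alpha}=i\gamma\,\xi\cdot\Omega\nabla\hat\alpha.$$

As $\xi\cdot\Omega\xi=0$, the transform of $\mathsf R_0^{N-k}\mathsf D_0^k\sigma_0$ is $i^{k+1}(\xi\cdot\Omega^kp)\gamma^{N+1}$, which is not zero. ∎

## 5. Results

By a matrix group we mean a Lie group with a faithful finite-dimensional representation.

**Theorem 1** *For a connected Lie group $G$ the following are equivalent.*

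* *(a) The commutator subgroup $[G,G]$ has compact closure.*
* *(b) Some finite-dimensional composable family on $G$ has a member with a density.*

*If (a) holds, all members of the family can be taken to have densities. If it fails, then for every $\mu$ with a density and every $d$ there are $n$ and $\epsilon>0$ such that every $d$-parameter scheme for $n$ factors has error at least $\epsilon$. For a matrix group, (a) holds exactly when $G$ is the direct product of a compact group and $\mathbb R^k$.*

*Proof.* If (a) fails, the widths of every $\mu$ with a density are unbounded, by Lemma 4 and Propositions 1–4. Lemma 1 gives the failure of (b) and the statement on schemes.

If (a) holds, the quotient of $G$ by the closure of $[G,G]$ is a torus times $\mathbb R^k$. So $G$ maps onto $\mathbb R^k$ with compact kernel. The normal densities on $\mathbb R^k$, pulled back to $G$, form a composable family of dimension $k(k+3)/2$.

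Finally let $G$ be a matrix group satisfying (a), and let $\mathfrak r$ be the radical of $\mathfrak g$. The elements of $[\mathfrak g,\mathfrak r]$ are nilpotent matrices [17] that generate bounded one-parameter groups, so they vanish. Thus $\mathfrak r$ is central, and $\operatorname{Ad}G=\operatorname{Ad}[G,G]$ is bounded. Hence $G$ has a bi-invariant metric, which for a connected group means that it is a compact group times $\mathbb R^k$ [15, Lemma 7.5]. The converse is clear. ∎

**Theorem 2** *Let $G$ be a connected Lie group with a quotient of type (S), for example the homographies or the orientation-preserving affine maps of the plane. If $\mu$ has a density and is regular, then*

$$\lfloor n/2\rfloor\le\dim\{\mu[g]:g\in G^n\}\le n\dim G,$$

*and every scheme for $n$ factors with error zero has at least $\lfloor n/2\rfloor$ parameters.*

*Proof.* The lower bounds follow from Proposition 1 and the proof of Lemma 1. Regularity, used in coordinates of the second kind, makes $g\mapsto\mu[g]$ locally Lipschitz. This gives the upper bound. ∎

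So for homographies, storing all $9n$ entries of the $g_j$ is optimal among exact schemes, up to a constant factor.

**Theorem 3** *Let the connected Lie group $G$ have a closed normal vector subgroup on which it acts by similarities, not all of them isometries. An example is the group of orientation-preserving similarities of $\mathbb R^m$. For every $\mu$ with a density, every $d$ and every $\epsilon>0$, there is an $n$ such that every $d$-parameter scheme for $n$ factors has error at least $1/2-\epsilon$.*

*Proof.* Combine Proposition 3, for $N=d+1$, with Lemma 1. ∎

A free covariance was one of the aims of [4]. The last theorem shows that, for the normal laws of the central limit theorem, it is too much to ask even on $SO(3)$.

**Theorem 4** *Let $G$ be a connected matrix group and $X_1,\dots,X_m$ a basis of $\mathfrak g$. Let $\gamma_t$ be the distribution at time $t$ of the diffusion from the identity with left-invariant generator $\mathcal L=\sum X_i^2$. Then $\gamma_1$ belongs to a finite-dimensional composable family if and only if the covariance $q=\sum X_i^2\in S^2\mathfrak g$ is $\operatorname{Ad}$-invariant.*

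*Proof.* If $q$ is invariant, then $\gamma_t$ is invariant under conjugation, and $\{g\gamma_t:g\in G,\ t>0\}$ is such a family.

Conversely, suppose there is such a family. By Theorem 1, $G$ is a compact group times $\mathbb R^k$, so its finite-dimensional unitary representations $\pi$ separate the elements of the enveloping algebra. We have $\int\pi\,d\gamma_1=e^{\pi(\mathcal L)}$.

Fix $X\in\mathfrak g$ and let $N$ exceed the dimension of the family. By Lemma 1, the map $t\mapsto\gamma_1[e^{t_1X},\dots,e^{t_NX}]$ is not one-to-one near $0$. So the partial derivatives at $0$ of its Fourier coefficients satisfy a nontrivial real relation, the same for all $\pi$. After multiplying on the right by $e^{-N\pi(\mathcal L)}$, it reads

$$\sum_{j=1}^Nc_j\,e^{(j-1)\operatorname{ad}\pi(\mathcal L)}\,\pi(X)=0.$$

Let $P$ be the monic polynomial whose roots are the finitely many real zeros of $\sum c_je^{(j-1)x}$. Since $\operatorname{ad}\pi(\mathcal L)$ is self-adjoint, $P(\operatorname{ad}\pi(\mathcal L))\pi(X)=0$ for every $\pi$. Hence $P(\operatorname{ad}\mathcal L)X=0$.

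The top-degree symbol of this identity is $\{q,\cdot\}^{\deg P}X=0$, where $\{\,,\}$ is the Poisson bracket on $\mathfrak g^*$. So the linear function $X$ is a polynomial in time along each orbit of the Hamiltonian flow of $q$. The orbits are bounded, because $q$ is conserved and positive definite. Thus $X$ is constant along them, and $\{q,X\}=0$. As $X$ was arbitrary and $G$ is connected, $q$ is invariant. ∎

## 6. Summary

We determined the connected Lie groups that have a finite-dimensional family of densities closed under translation and convolution. The homography group is not among them, so no finite-dimensional enlargement or replacement of the Lie-normal densities composes exactly.

The results have two limitations. First, they concern the worst case, and most of the constructions use large $g_j$. Except in Theorem 3 we give no size for the error, so the theorems are consistent with the good behavior of covariance propagation for small noise. Second, some assumption such as a density is needed. Point masses form a composable family on every group, and so do rigid motions with an exact rotation and a normal translation. We do not know whether, in the weak topology, the point masses are the only finite-dimensional composable family on $SL_3(\mathbb R)$.

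## Appendix

**Proof of Lemma 4.** Let $R$ be the radical of $G$. If $G/R$ is not compact, its Lie algebra has a noncompact simple ideal, and the adjoint action on this ideal gives type (S).

Assume that $G/R$ is compact, a property that passes to quotients. Replace $G$ by a quotient of least dimension whose commutator subgroup does not have compact closure. Then $G$ has no nontrivial compact connected normal subgroup, and $R$ is nontrivial. The last nontrivial term of the closed derived series of $R$ is connected, abelian and normal. Its maximal torus is normal and hence trivial, so it is a vector group. Let $V$ be a minimal nonzero $G$-invariant subspace of it.

The ideal $[\mathfrak g,\mathfrak r]$ acts as zero in every irreducible representation [17]. So $R$ acts on $V$ through the commutant of $G$, which is a division algebra. The elements of this algebra with $|\det|=1$ form a compact set. Since $G/R$ is compact, the representation $g\mapsto|\det g|_V|^{-1/\dim V}g|_V$ is bounded and preserves an inner product. Thus $G$ acts by similarities. If the action is nontrivial, we have type (V).

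Otherwise $V=\mathbb R$ is central. By minimality, the closed commutator subgroup of $G/V$ is compact, and it is connected. An extension of a compact group by a vector group splits [10], so its preimage in $G$ is $V\times C$ with $C$ compact and connected. Being the unique maximal compact subgroup of $V\times C$, the group $C$ is normal in $G$, hence trivial. So $[G,G]=V$ and $G$ is two-step nilpotent.

The maximal torus of $G$ is central, hence trivial, so $G$ is simply connected. It therefore has the form (H) with some $\Omega\ne0$. If $\Omega$ had a kernel, dividing by it would contradict minimality. ∎

**Proof of Lemma 5.** We continue the characteristic functions analytically to the moments

$$F(z,t;k)=\mathbb E\,\Delta(y(t))^{-z},$$

and let $z\to1/2$ and $t\to\infty$ together. In this limit $\mu$ contributes only a constant factor. The scaling limit of spherical functions in Step 1 is of the kind used in [1]. The concentration in Step 2 is a form of the approximate identity property of the square root of the Poisson kernel [16].

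Let $o$ and $o^-$ be the top and bottom eigenlines of $a_1$ in $E$. Both lie in the flag manifold $\mathcal O=Go=Ko$, which carries a $K$-invariant probability $db$. For a line $b\in\mathcal O$ spanned by a unit vector $v_b$, put

$$j(g,b)=\|gv_b\|,\qquad D(b)=|\langle v_b,v\rangle|.$$

Then $j(gg',b)=j(g,g'b)j(g',b)$ and $\Delta(g)=j(g,o)D(go)$. The change of variables formula on $\mathcal O$ is [8, Ch. I, §5]

$$\int h(gb)\,j(g,b)^{-1}\,db=\int h(b)\,db. \tag{4}$$

Define

$$\phi_z(t)=\int j(a_t,b)^{-z}\,db,\qquad c(z)=\int D(b)^{-z}\,db.$$

*Step 1: asymptotics.* For $z=\frac12-\delta$, the function $\phi_z(t)$ is the spherical function with real parameter $\lambda=2\delta\rho$, evaluated at $a_t$. For small $\delta>0$, Harish-Chandra's expansion [8, Ch. IV, §5] reads

$$\phi_z(t)=\sum_w\mathbf c(w\lambda)\,e^{t(w\lambda-\rho)(H)}\sum_\kappa\Gamma_\kappa(w\lambda)e^{-t\kappa(H)}.$$

Here $w$ runs over the Weyl group and $\kappa$ over the nonnegative integer combinations of simple roots. We have $\Gamma_0=1$ and $|\Gamma_\kappa|\le Ce^{\kappa(H)}$. This bound is uniform for $\lambda$ near $0$, where the denominators $\langle\kappa,\kappa-2\lambda\rangle$ in the recursion for $\Gamma_\kappa$ are at least $\frac12\langle\kappa,\kappa\rangle$.

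By the Gindikin–Karpelevich formula [8, Ch. IV, §6], $\mathbf c(\lambda)\prod_\alpha\langle\lambda,\alpha\rangle$ is analytic and positive at $0$. The product is over the $r$ indivisible positive roots. Hence there are $C_0,\epsilon>0$ such that, for $t\ge2$,

$$\delta^re^{t/2}\phi_z(t)=C_0\sum_w\det(w)\,e^{2\delta t\,(w\rho)(H)}\big(1+O(\delta)+O(e^{-\epsilon t})\big). \tag{5}$$

Note that $2(w\rho)(H)<1$ for $w\ne1$. As $t\to\infty$, $e^{-t}j(a_t,b)$ decreases to $D(b)$. So $c(z)=\lim_te^{zt}\phi_z(t)$, which is finite by (5).

Put

$$\psi(x)=\sum_w\det(w)\,e^{2x(w\rho)(H)}.$$

The function $e^{-x}\psi(x)-1$ is a finite sum of decaying exponentials, and it equals $-1$ at $0$. Therefore $\psi>0$ on some interval $[x_0,\infty)$ with $x_0>0$, and

$$\log\psi(x)-x\sim C_1e^{-\theta x}\qquad(x\to\infty) \tag{6}$$

for some $C_1\ne0$ and $\theta>0$.

Fix $\sigma\ge x_0$ and $u\ge1$. Let $T\to\infty$ with $z=\frac12-\sigma/T$ and $t=uT$. Applying (5) at $t$ and at $t+1$ gives

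$$(\sigma/T)^re^{t/2}\phi_z(t)\to C_0\psi(\sigma u),\qquad\frac{\phi_z(t+1)}{\phi_z(t)}\to e^{-1/2}. \tag{7}$$

*Step 2: concentration.* Consider the probability measures

$$d\eta=\frac{j(a_t,b)^{-z}\,db}{\phi_z(t)},\qquad d\eta'=\frac{D(b)^{-z}\,db}{c(z)}.$$

We claim that

$$\int j(a_1,a_tb)^{-z}d\eta=\int j(a_{-1},b)^{z-1}d\eta=\frac{\phi_z(t+1)}{\phi_z(t)},\qquad\int j(a_{-1},b)^{z-1}d\eta'=e^{-z}.$$

The first integral is evaluated by the cocycle identity. The other two come from (4) with $g=a_{-1}$, taking $h=j(a_{t+1},\cdot)^{-z}$ and $h=D^{-z}$ respectively. For the last one, note that $D(a_{-1}b)=e^{-1}D(b)/j(a_{-1},b)$.

All three integrals tend to $e^{-1/2}$. This is the minimum of each of the continuous functions $j(a_1,\cdot)^{-1/2}$ and $j(a_{-1},\cdot)^{-1/2}$ on the compact space $\mathcal O$. It is attained only at $o$ and only at $o^-$, respectively. Consequently $a_tb\to o$ and $b\to o^-$ in $\eta$-probability, and $\eta'$ converges weakly to the point mass at $o^-$.

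*Step 3: removing the noise.* For $0\le z\le1$, let $Q_z(b',b)$ be the density on $\mathcal O^2$ of the image of $j(x,b)^{-z}\mu(dx)\,db$ under the submersion $(x,b)\mapsto(xb,b)$. We have $j^{-z}\le1+j^{-1}$, which is integrable by (4). So $Q_z$ is a nonzero element of $L^1(\mathcal O^2)$ that depends continuously on $z$.

Follow the line $o$ through the factors of $y(t)$, putting $b=k_3^{-1}x'k_4o$ and $b'=y(t)o$. The cocycle identity and Tonelli's theorem give, for almost every $k$,

$$\frac{F(z,t;k)}{c(z)\phi_z(t)}=\iint Q_z(k_1b',k_2a_tb)\,Q_z(k_3b,k_4o)\,d\eta'(b')\,d\eta(b). \tag{8}$$

Regard $Q_z(k_1b_1,k_2b_2)\,Q_z(k_3b_3,k_4o)$ as an element of $L^1(K^4)$. By continuity of translation in $L^1$, it depends continuously on $(z,b_1,b_2,b_3)$, which ranges over a compact set. By Step 2, (8) therefore converges in $L^1(K^4)$ to

$$R(k)=Q_{1/2}(k_1o^-,k_2o)\,Q_{1/2}(k_3o^-,k_4o).$$

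This function has positive integral, and it does not depend on $\sigma$ or $u$.

*Step 4: the rank.* Let $M=N+4$. By (6), the functions $\sigma\mapsto\log\psi(u\sigma)-u\sigma$, $u=1,\dots,M$, decay at different rates and so are linearly independent. Choose $\sigma_1,\dots,\sigma_M\ge x_0$ at which their matrix of values is invertible. Since $[u\sigma_i]$ has rank one, the matrix $[\log\psi(u\sigma_i)]$ has rank at least $M-1$.

Along a subsequence of $T$, the convergence in Step 3 holds almost everywhere for all $M^2$ pairs $(\sigma_i,u)$. Fix a point $k$ where it holds and $0<R(k)<\infty$. With $z_i=\frac12-\sigma_i/T$, (7) gives

$$\log F(z_i,uT;k)=A_i(T)+B_u(T)+\log\psi(u\sigma_i)+o(1),$$

where $A_i$ does not depend on $u$ and $B_u$ does not depend on $i$. So for some large $T$, which we now fix, the matrix $[\log F(z_i,uT;k)]$ has finite entries and rank at least $M-3=N+1$.

Let $z^*=\max z_i$. Each $F(\cdot,uT;k)$ is continuous on the strip $0\le\operatorname{Re}z\le z^*$, holomorphic inside, and positive on $[0,z^*]$. It therefore has a continuous logarithm on a thin rectangle $[0,z^*]\times[-\tau,\tau]$. On the left side of this rectangle, $F(i\xi,uT;k)=\hat L_{uT}(\xi)$.

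A real linear relation among the germs $\ell_{uT}$ thus gives a holomorphic function that vanishes on a boundary segment. By the reflection principle it vanishes on the whole rectangle. So the columns of the matrix satisfy every relation that the germs satisfy, and the germs span a space of dimension at least $N+1$. ∎
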